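# Sharp Thresholds for Clustering in Partially Labeled Stochastic Block Models via Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization clusters a graph from the known assignments of some of its nodes. Consider a stochastic block model with $N$ nodes, cluster sizes $N_k$ and $S$ labeled nodes per cluster. Jung gave the recovery condition $Sp_{\rm in}/p_{\rm out}\ge\beta N_k(N-N_k)$. We show that the threshold is $Sp_{\rm in}/p_{\rm out}=N-N_k$, subject to a degree condition that is also sharp. Our bounds are non-asymptotic and determine the success probability inside the critical window. We then analyze joint TV minimization over all clusters, which is a linear program without tuning parameters, and find its label threshold. Above this threshold, for any fixed number of equally sized clusters, it attains the information-theoretic limit for exact recovery and, on sparse graphs, the minimax error exponent.

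## I. Introduction

Networked data often fall into densely connected clusters, and the stochastic block model (SBM) is the standard probabilistic description of this structure [2]. In the partially labeled SBM (PLSBM), the assignments of some nodes are revealed. Jung [1] proposed to recover the others by solving one TV minimization problem per cluster, using message passing. This is the convex form of the minimum cut method of Blum and Chawla [3].

The limits of clustering by arbitrary methods are known. The exact recovery threshold was found in [4]–[6] and is attained by semidefinite programming [7]. Revealing a fixed fraction of the labels does not move it [8], [9]. The minimax error exponent was found in [10] and is attained in [11], [12]. Linear programming has done much worse. Without labels, the metric relaxation of minimum bisection fails throughout the regime of logarithmic degrees [13].

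The closest work to ours is [1], whose Theorem 1 requires
$$Sp_{\rm in}/p_{\rm out}\ge\beta N_k(N-N_k)\tag{1}$$
for a constant $\beta$. Since $S\le N_k$, this allows each node only a bounded expected number of neighbors outside its cluster. We know of no sharper proved guarantee for the method. The flow conditions of [14] were used there to suggest, without proof, a condition of the order we establish. The tendency of minimum cuts to cut off only the labeled nodes is well known [15].

The joint program we study is the multiway cut relaxation of Călinescu, Karloff and Rabani [16]. It is known to be exact when the optimal partition survives any change of the edge weights by a fixed factor [17], [18]. That hypothesis fails near our thresholds.

We contribute:

- two-sided non-asymptotic bounds for the method of [1], which remove the factor $\beta N_k$ from (1) and show that the resulting condition is sharp;
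- the thresholds of joint TV minimization, and an exponential error bound, for any number of labels $S\ge1$ and any diverging degree.

To our knowledge, the second result is the first proof that a linear programming relaxation reaches the information-theoretic threshold in the PLSBM. It does so only above a label threshold, which we prove necessary. The methods of [6], [7], [11], [12] need no labels.

**Notation.** We write $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$ and $x_+=x\vee0$. "Whp" means with probability tending to one. We write $Z=o_P(a)$ if $Z/a\to0$ in probability.

## II. Problem Formulation

The node set $V$, of size $N$, is partitioned into $K\ge2$ clusters $C_k$ of sizes $N_k$. Node $i$ lies in cluster $c_i$. Edges appear independently, with probability $p=p_{\rm in}$ inside clusters and $q=p_{\rm out}$ between them, where $0<q<p\le1$. The edge set is $\mathcal E$.

Each cluster contains a fixed set $M_k$ of $S\ge1$ labeled nodes. The remaining set $U_k=C_k\setminus M_k$ has size $u_k\ge1$. We put $M=\bigcup_kM_k$ and $U=\bigcup_kU_k$.

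We write $E(A)$ for the number of edges inside $A$ and $E(A,A')$ for the number between disjoint sets. Further, $E(i,A)$ is the number of neighbors of $i$ in $A$, and $\operatorname{cut}(A)=E(A,V\setminus A)$.

Asymptotic statements use the following assumption.

**(A)** $N\to\infty$, $K$ is fixed, all $u_k\ge\delta N$ for a fixed $\delta>0$, and $d:=Np\to\infty$.

Otherwise $S,p,q$ may depend on $N$ arbitrarily. When a proof splits into cases depending on $N$, each subsequence is treated separately.

A sum $B$ of independent Bernoulli variables satisfies
$$\mathbb E e^{\theta B}\le\exp\big((e^\theta-1)\mathbb EB\big)\qquad(\theta\in\mathbb R).\tag{2}$$
If $B'$ is an independent such sum with $\mathbb EB'\le\mathbb EB$, optimizing over $\theta$ gives
$$\mathrm P\{B\le B'\}\le\exp\big(-(\sqrt{\mathbb EB}-\sqrt{\mathbb EB'})^2\big).\tag{3}$$
We also use the Chernoff and Bennett inequalities [19, Ch. 2]. For $x>0$ and $\lambda\ge\mathbb EB$, they give
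$$\mathrm P\{B\le\tfrac12\mathbb EB\}\le e^{-\mathbb EB/8},\qquad \mathrm P\{B\ge x\}\le\Big(\frac{e\,\mathbb EB}{x}\Big)^x,\qquad \mathrm P\{B\ge\mathbb EB+x\}\le\Big(1+\frac x\lambda\Big)^{-x/2}.\tag{4}$$

## III. TV Minimization

The TV of a graph signal $x\in\mathbb R^N$ is
$$\|x\|_{\rm TV}=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|=\int_{\mathbb R}\operatorname{cut}(\{i:x_i>t\})\,dt.\tag{5}$$
*Separate TV minimization* is the problem solved by Algorithm 1 of [1]. For each $k$, it computes
$$x^{(k)}\in\operatorname{argmin}\big\{\|x\|_{\rm TV}:\ x=\mathbf 1_{C_k}\text{ on }M\big\}.\tag{6}$$
*Joint TV minimization* couples the signals $X=(x^{(1)},\dots,x^{(K)})$:
$$\text{minimize } F(X)=\frac12\sum_k\|x^{(k)}\|_{\rm TV}\quad\text{s.t.}\quad x^{(k)}\ge0,\quad \sum_kx^{(k)}=\mathbf 1,\quad x^{(k)}=\mathbf 1_{C_k}\text{ on }M.\tag{7}$$

Both methods assign node $i$ to the $k$ that maximizes $x_i^{(k)}$. A tie counts as a misclassification. We call a method *exact* if its unique solution is $X^*=(\mathbf 1_{C_1},\dots,\mathbf 1_{C_K})$.

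## IV. When Does Separate Minimization Work?

Let $D_k=(N-N_k)q$ and
$$Y_k=\operatorname{cut}(M_k)-\operatorname{cut}(C_k)=E(U_k,M_k)-E(U_k,V\setminus C_k).$$
This is a difference of two independent binomial variables. If $Y_k\le0$, cutting off the labeled nodes costs no more than cutting off the cluster, so (6) is not exact. Our first theorem shows that this event accounts for the failure probability up to an explicit remainder. Define
$$I_{k,m}=\Big(\sqrt{(u_k-m)p+(Sp\vee D_k)}-\sqrt{Sp\wedge D_k}\Big)^2,$$
$$R_k=2\sum_{1\le m\le u_k/2}\binom{u_k}{m}e^{-mI_{k,m}},\qquad \pi_k=\exp\big(-u_k(\sqrt{Sp}-\sqrt{D_k})^2\big).$$

**Theorem 1.** *The following hold for all parameter values.*

*(a) We have*
$$0\le\mathrm P\{(6)\text{ is not exact}\}-\mathrm P\{\min_kY_k\le0\}\le\sum_kR_k.$$
*If $u_k\ge5$, then $R_k\wedge1\le\kappa\,u_ke^{-I_{k,1}}$ for an absolute constant $\kappa$.*

*(b) If*
$$Sp/q\ge N-N_k\quad\text{for all }k,\tag{8}$$
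*then (6) is exact with probability at least $1-\sum_k(\pi_k+R_k)$. In this case $I_{k,1}=(\sqrt{(N_k-1)p}-\sqrt{D_k})^2$.*

*(c) If $Sp/q<N-N_k$ for some $k$, then with probability at least $1-\pi_k$ every choice of solutions of (6) misclassifies a node.*

Condition (8) is weaker than (1) by the factor $\beta N_k$. The probability bound improves as well. Under (1), with $u_k\ge5$ and $N_k\to\infty$, the inequality $u_kS\ge N_k-1$ shows that cluster $k$ contributes $O(N_ke^{-(1-o(1))N_kp})$. Its contribution in [1] exceeds $(N_k-1)e^{-0.053N_kp}$.

**Corollary 2.** *Assume (A) and fix $\varepsilon\in(0,1)$.*

*(a) If $Sp\ge(1+\varepsilon)D_k$ and $(\sqrt{N_kp}-\sqrt{D_k})^2-\log N\to\infty$ for all $k$, then whp (6) is exact.*

*(b) If for some $k$ either $Sp\le(1-\varepsilon)D_k$ or $(\sqrt{N_kp}-\sqrt{D_k})^2\le\log N-4\log\log N$, then whp (6) is not exact.*

*(c) Let all clusters have size $n$, and write $D=D_k$. Suppose that $p\to0$, $S/n\to\sigma$, $\liminf(1-\sqrt\sigma)^2np/\log N>1$, and*
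$$\sqrt{n-S}\;\frac{Sp-D}{\sqrt{Sp+D}}\to\xi\in\mathbb R.$$
*Then $\mathrm P\{(6)\text{ is exact}\}\to\mathrm P\{\min_kG_k>-\xi\}$, where $G_1,\dots,G_K$ are jointly Gaussian with mean $0$, variance $1$ and pairwise correlation $(1-\sigma)/(2K-2)$.*

The derivation starts from a deterministic criterion. For $W\subseteq U_k$, let
$$g(W)=\operatorname{cut}(C_k\setminus W)-\operatorname{cut}(C_k)=E(W,C_k\setminus W)-E(W,V\setminus C_k).$$
Thus $g(U_k)=Y_k$. The criterion is a necessary and sufficient version of the cut and flow conditions in [1], [14]. Its second part uses the standard uncrossing argument for isolating cuts (see [20]).

**Proposition 1.** *(a) Problem (6) is exact if and only if $g(W)>0$ for all $k$ and all nonempty $W\subseteq U_k$. In that case, every $x$ feasible for the $k$th problem satisfies*
$$\|x\|_{\rm TV}-\|\mathbf 1_{C_k}\|_{\rm TV}\ge\|x-\mathbf 1_{C_k}\|_\infty.\tag{9}$$
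*(b) If $g(W)<0$ for some $W$, then every choice of solutions misclassifies a node.*

By (9), an iterative solver gives the correct assignments once its feasible iterates have objective error below $1/2$.

*Proof.* (a) Necessity follows from the definition of $g$. For sufficiency, let $A^*$ be a union of clusters, possibly empty, and let $A\triangle A^*$ be a nonempty subset of $U$. Put $W_l=(A\triangle A^*)\cap C_l$.

The set $A$ cuts $\sum_lE(W_l,C_l\setminus W_l)$ edges inside clusters, whereas $A^*$ cuts none. An edge cut by $A^*$ but not by $A$ joins some $W_l$ to $V\setminus C_l$. Hence
$$\operatorname{cut}(A)-\operatorname{cut}(A^*)\ge\sum_lg(W_l)\ge1.$$
Apply this in (5) to the level sets of $x$ and $\mathbf 1_{C_k}$. These differ for a set of $t$ of measure at least $\|x-\mathbf 1_{C_k}\|_\infty$, which proves (9).

(b) Suppose that solutions $x^{(1)},\dots,x^{(K)}$ classify all nodes correctly. On a connected component containing a labeled node, they take values in $[0,1]$, since otherwise clipping would reduce the TV. On any other component they are constant, and we move the constants into $[0,1]$ while preserving their order.

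Call $A$ *$k$-optimal* if it minimizes $\operatorname{cut}(A)$ subject to $A\cap M=M_k$. By (5), the set $A_k(t)=\{i:x_i^{(k)}>t\}$ is $k$-optimal for every $t\in[0,1)$. For any sets $A,A'$, checking edge by edge shows that
$$\operatorname{cut}(A\cap A')+\operatorname{cut}(A\cup A')\quad\text{and}\quad\operatorname{cut}(A\setminus A')+\operatorname{cut}(A'\setminus A)$$
are both at most $\operatorname{cut}(A)+\operatorname{cut}(A')$. So $k$-optimal sets are closed under union and intersection, and $A_k(t)\setminus A_l(t)$ is $k$-optimal for $l\ne k$. Correct classification implies
$$C_k=\bigcup_{t\in[0,1)}\ \bigcap_{l\ne k}\big(A_k(t)\setminus A_l(t)\big).$$
Therefore $C_k$ is $k$-optimal for every $k$, and $g\ge0$. ∎

A direct union bound over $W$ loses too much near the threshold, because the sets close to $U_k$ tend to fail together. We compare such sets with $U_k$ and use a symmetry of the moment generating function.

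**Proposition 2.** *Let $\emptyset\ne W\subsetneq U_k$ and $m=|W|\wedge(u_k-|W|)$. Then*
$$\mathrm P\{g(W)\le0,\ g(W)\le Y_k\}\le e^{-mI_{k,m}}.$$

*Proof.* Put $W'=U_k\setminus W$, $w=|W|$, $w'=|W'|$, $L=Sp$ and $D=D_k$. For $A\subseteq U_k$, let $Y(A)=E(A,M_k)-E(A,V\setminus C_k)$. The event in question is
$$E(W,W')+Y(W)\le0\quad\text{and}\quad E(W,W')-Y(W')\le0,$$
and the three variables appearing here are independent. Exchanging $W$ with $W'$ and $Y$ with $-Y$ preserves the event and exchanges the roles of $L$ and $D$. We may therefore assume $L\ge D$.

Let $\phi(s)=L(e^{-s}-1)+D(e^s-1)$. By (2), $\mathbb Ee^{-sY(A)}\le e^{|A|\phi(s)}$ for all real $s$. Weighting the two inequalities by $s,t\ge0$, we bound the probability by
$$\exp\big(ww'p(e^{-s-t}-1)+w\phi(s)+w'\phi(-t)\big).\tag{10}$$
With $s_0=\log(L/D)$, the convex function $\phi$ vanishes at $0$ and $s_0$ and satisfies $\phi(s_0-s)=\phi(s)$. Put
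$$\tau=\tfrac12\log\frac{(u_k-m)p+L}{D}\ge0.$$
We choose $s+t=\tau$ so that $w\phi(s)+w'\phi(-t)\le m\phi(\tau)$.

- If $w=m$ or $\phi(\tau)\le0$, take $s=\tau$ and $t=0$.
- Otherwise $w'=m$ and $\tau>s_0$. Take $s=s_0$ and $t=\tau-s_0$, so that $\phi(s)=0$ and $\phi(-t)=\phi(\tau)$.

Since $ww'=m(u_k-m)$, the exponent in (10) is at most
$$m\big[((u_k-m)p+L)(e^{-\tau}-1)+D(e^\tau-1)\big]=-mI_{k,m}.\qquad∎$$

*Proof of Theorem 1.* Suppose that all $Y_k>0$ but (6) is not exact. By Proposition 1, some nonempty $W\subsetneq U_k$ has $g(W)\le0<Y_k$. Proposition 2 and a union bound give the first claim of (a). Parts (b) and (c) now follow from (3) and Proposition 1(b).

It remains to bound $R_k$. Drop the index $k$. We may assume $I_1\ge\log u$, since otherwise $ue^{-I_1}>1$. The function $m\mapsto\sqrt{I_m}$ is concave and nonnegative on $[1,u]$. Hence
$$mI_m\ge a_mI_1,\qquad a_m=m\Big(\frac{u-m}{u-1}\Big)^2.$$
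For $u\ge5$ and $m\le u/2$ we have $a_m\ge1$. Indeed, $a_1=1$, $a_2\ge9/8$, $a_3\ge27/25$, and always $a_m\ge m/4$. Therefore
$$R\le2ue^{-I_1}\sum_{1\le m\le u/2}\binom um u^{-a_m}.$$
For $m\le u/\log u$, the inequality $a_m\ge m-2m^2/u$ bounds the summand by $e^{2m}/m!$. For larger $m$, the summand is at most $(eu^{-1/4}\log u)^m$, which is at most $2^{-m}$ for large $u$. So the sum is bounded uniformly in $u$. ∎

The degree condition is necessary by the decoupling argument of [4]. We give it in a form that serves both methods.

**Proposition 3.** *Assume (A). Let $O$ be a nonempty union of clusters other than $C_k$, and put $a=N_kp$ and $b=|O|q$. If $(\sqrt a-\sqrt b)^2\le\log N-4\log\log N$, then whp some nonempty $W\subseteq U_k$ satisfies $E(W,C_k\setminus W)\le E(W,O)$.*

*Proof.* We have $Sp\le(1-\delta)a$. If $b\ge(1-\delta/2)a$, then $W=U_k$ works whp by (3).

Otherwise the hypothesis forces $a=O(\log N)$, so $q<p=O(\log N/N)$. Fix $H\subseteq U_k$ of size $\lfloor N/\log^2N\rfloor$ and put $r=\lfloor\sqrt{ab}\rfloor$. The events
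$$E(i,C_k\setminus H)=E(i,O)=r\qquad(i\in H)$$
are independent. By Stirling's formula, each has probability
$$(1+o(1))\,e^{-a-b}\frac{(ab)^r}{(r!)^2}\ge\frac{c\,e^{-(\sqrt a-\sqrt b)^2}}{\log N}\ge\frac{c\log^3N}{N}$$
for a constant $c>0$. Thus one of them occurs whp.

These events do not involve the edges inside $H$. So the first $i$ for which the event occurs has no neighbor in $H$ with probability at least $1-|H|p\to1$. Take $W=\{i\}$. ∎

*Proof of Corollary 2.* Note that $u_kSp\to\infty$. Under (8), we also have $I_{k,1}\ge(\sqrt{N_kp}-\sqrt{D_k})^2-p$. Parts (a) and (b) then follow from Theorem 1 and Proposition 3 with $O=V\setminus C_k$.

In (c), the assumptions imply $D/(Sp)\to1$. Thus $I_{k,1}\sim(1-\sqrt\sigma)^2np$ and $R_k\to0$. With $u=n-S$,
$$\mathbb EY_k=u(Sp-D),\qquad\operatorname{Var}Y_k\sim u(Sp+D)\to\infty,\qquad\operatorname{Cov}(Y_k,Y_l)=u^2q(1-q)\quad(k\ne l).$$
The vector $(Y_k)_k$ is a sum of independent, uniformly bounded vectors. Lindeberg's central limit theorem and Theorem 1(a) give the limit. ∎

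## V. When Does Joint Minimization Work?

In (6), each cluster competes with all the others combined. The coupling in (7) reduces the degree condition to a comparison of two clusters at a time. Define
$$\Lambda=\frac{\sum_{k<l}u_ku_l}{|U|-\max_ku_k},\qquad J=\min_{k\ne l}\big(\sqrt{N_kp}-\sqrt{N_lq}\big)^2.$$

**Theorem 3.** *Assume (A) and fix $\varepsilon\in(0,1)$.*

*(a) Suppose that*
$$S(p-q)\ge(1+\varepsilon)\Lambda q.\tag{11}$$
*Then for each fixed $\zeta>0$, whp every solution of (7) misclassifies at most $Ne^{-(1-\zeta)J}$ nodes.*

*(b) If (11) holds and $J\ge(1+\varepsilon)\log N$, then whp (7) is exact.*

*(c) If $S(p-q)\le(1-\varepsilon)\Lambda q$ or $J\le(1-\varepsilon)\log N$, then whp (7) is not exact, even when it is restricted to $\{0,1\}$-valued signals.*

For clusters of equal size $n$, the two thresholds are
$$\frac Sn=\frac{Kq}{2p+(K-2)q}\qquad\text{and}\qquad n(\sqrt p-\sqrt q)^2=\log N.\tag{12}$$
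The first is below one for all $p>q$. The second is the information-theoretic threshold at logarithmic degrees [4]–[6], [8], [9]. For equal sizes and $p\to0$, the exponent $J$ is the minimax exponent of [10]. By (c), solving the NP-hard multiway cut problem in place of (7) would improve neither threshold.

The program (7) can have fractional optima, so a union bound over partitions does not suffice. We instead bound its objective by a linear term minus a pairwise term, and show that the pairwise term is controlled uniformly. In Sections V-A to V-C we assume (11).

### A. A lower bound on the objective

For feasible $X$, let $z_{il}=x_i^{(l)}$ for $l\ne c_i$, and let $z_{ic_i}=0$. Put $s_i=\sum_lz_{il}$ and $\|z\|=\sum_is_i$. More generally, call an array $z\ge0$ *admissible* if $z_{ic_i}=0$ for all $i$ and its rows in $M$ vanish. For admissible $z$, define
$$\psi_{ij}(z)=\begin{cases}s_i+s_j-s_i\wedge s_j-\sum_lz_{il}\wedge z_{jl},&c_i=c_j,\\[2pt]-z_{ic_j}-z_{jc_i}-\sum_lz_{il}\wedge z_{jl},&c_i\ne c_j.\end{cases}$$
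In the first case we also have
$$\psi_{ij}(z)=\tfrac12|s_i-s_j|+\tfrac12\sum_l|z_{il}-z_{jl}|\ge0.\tag{13}$$

An edge $\{i,j\}$ contributes $1-\sum_lx_i^{(l)}\wedge x_j^{(l)}$ to $F(X)$. This equals $\psi_{ij}(z)$ if $c_i=c_j$, and it is at least $1+\psi_{ij}(z)$ otherwise. Hence
$$F(X)-F(X^*)\ge\Phi(z):=\sum_{\{i,j\}\in\mathcal E}\psi_{ij}(z).$$
In particular, every solution has $\Phi(z)\le0$. Let $\bar\Phi(z)$ be the expectation of $\Phi(z)$ at fixed $z$, and put $\Gamma=S(p-q)-\Lambda q$.

**Proposition 4.** *Every admissible $z$ satisfies $\bar\Phi(z)\ge\Gamma\|z\|$.*

*Proof.* Pairs inside a set $U_k$ contribute a nonnegative amount, by (13). Pairs containing a labeled node contribute exactly $S(p-q)\|z\|$. The remaining pairs contribute
$$-q\sum_l\int_0^\infty\Big(u_l\sum_{k\ne l}w_k+\sum_{k<k'}w_kw_{k'}\Big)dt,$$
where $w_k=|\{i\in U_k:z_{il}>t\}|$, so that $w_l=0$.

The ratio $\sum_{k<k'}w_kw_{k'}/\sum_kw_k$ is nondecreasing in each coordinate. Indeed, its derivative in $w_j$ has numerator
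$$\Big(\sum_{k\ne j}w_k\Big)^2-\sum_{k<k',\ k,k'\ne j}w_kw_{k'}\ge0.$$
Raising each $w_k$ with $k\ne l$ to $u_k$ in this ratio bounds the integrand by
$$\frac{\sum_{k<k'}u_ku_{k'}}{|U|-u_l}\sum_kw_k\le\Lambda\sum_kw_k.$$
Integrating and summing over $l$ gives at most $\Lambda\|z\|$. ∎

**Proposition 5.** *Whp every $W\subseteq V$ satisfies $E(W)\le\mathbb E[E(W)]+4\sqrt d\,|W|$.*

*Proof.* Let $|W|=w$ and $d\ge1$. By the last bound in (4) with $\lambda=w^2p/2$, followed by Bernoulli's inequality, the claim fails for $W$ with probability at most
$$\Big(1+\frac{8N}{w\sqrt d}\Big)^{-2w\sqrt d}\le\Big(\frac{8N}w\Big)^{-2w}.$$
There are at most $(eN/w)^w$ such sets, and $\sum_{w=1}^N(ew/(64N))^w=O(1/N)$. ∎

We record some consequences of (11). Since $\Lambda\ge\max_ku_k\ge\delta S$, we have $p-q\ge\delta q$ and hence $p-q\ge\delta p/2$. Also $Sp\ge(S+\Lambda)q$. For all $k,l$, this gives
$$\Gamma\ge\frac{\varepsilon\delta}4Sp,\qquad N_lq\le Sp\le(1-\delta)N_kp,\qquad\frac{\delta^3}4d\le J\le d.\tag{14}$$

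Fix $\eta\in(0,1/4)$ and set
$$\nu=Ne^{-(1-4\eta)J}=o(N),\qquad\gamma=\frac{\eta\delta^3}{4\log(1/\eta)}\le\frac\delta4.$$
We will prove the following statement.

**(∗)** *Whp every solution has $\|z\|\le\nu/2$. If $\nu\to0$, then whp every solution has $z=0$.*

A misclassified node has $s_i\ge1/2$. So (∗), with $\eta$ small, gives parts (a) and (b) of Theorem 3.

For $i\in U$ and $l\ne c_i$, define the margins
$$\Delta_{il}=E(i,C_{c_i})-E(i,C_l),\qquad\Delta_i=\min_{l\ne c_i}\Delta_{il}.$$

**Proposition 6.** *The variable $Z=\sum_{i\in U}(\gamma d-\Delta_i)_+$ and the number of $i\in U$ with $\Delta_i<\gamma d$ both have expectation $o(\nu)$.*

*Proof.* Let $a=N_{c_i}p$, $b=(N_lq)\vee(\eta^2a)$ and $\tau=\frac12\log(a/b)$. By (14), we have $\delta/2\le\tau\le\log(1/\eta)$ and $\tau\gamma d\le\eta J$. Moreover, $(\sqrt a-\sqrt b)^2\ge(1-\eta)^2J$. So (2) gives
$$\mathbb Ee^{\tau(\gamma d-\Delta_{il})}\le\exp\big(\eta J+p-(\sqrt a-\sqrt b)^2\big)\le e^{1-(1-3\eta)J}.$$
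Use $y_+\le e^{\tau y}/\tau$ and $\mathbf 1\{y>0\}\le e^{\tau y}$, and sum over $i$ and $l$. The result is $O(\nu e^{-\eta J})$. ∎

Choose a constant $\sigma_0>0$ with $(20eK\sigma_0/\gamma)^{\gamma/20}\le e^{-1}$. We prove (∗) separately for $S\ge\sigma_0N$ and for $S<\sigma_0N$.

### B. Many labels

Let $S\ge\sigma_0N$. Collecting the linear terms of $\Phi$ gives
$$\Phi(z)=\sum_{i\in U}\sum_{l\ne c_i}\Delta_{il}z_{il}-Q(z),$$
where
$$Q(z)=\sum_{\{i,j\}\in\mathcal E}\Big(\mathbf 1\{c_i=c_j\}\,(s_i\wedge s_j)+\sum_lz_{il}\wedge z_{jl}\Big).$$
In terms of level sets,
$$Q(z)=\int_0^\infty\Big(\sum_kE(\{i\in U_k:s_i>t\})+\sum_lE(\{i:z_{il}>t\})\Big)dt.$$
Let $\bar Q$ be the expectation of $Q$ at fixed $z$. By Proposition 5, whp all admissible $z$ simultaneously satisfy
$$Q(z)\le\bar Q(z)+8\sqrt d\,\|z\|.$$

Let $B$ be the set of $i\in U$ with $\Delta_{il}<\mathbb E\Delta_{il}-d^{2/3}$ for some $l$. Since $\operatorname{Var}\Delta_{il}\le d$, Chebyshev's inequality gives $\mathbb E|B|\le KNd^{-1/3}$. So whp $|B|\le Nd^{-1/4}$.

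Obtain $z'$ from $z$ by setting the rows in $B$ to zero. A pair $\{i,j\}$ with $i\in B$ contributes at most $2ps_j$ to $\bar Q(z)$. Therefore
$$\bar Q(z)\le\bar Q(z')+2p|B|\,\|z\|\le\bar Q(z')+2d^{3/4}\|z\|.$$
Bound $\Delta_{il}$ from below by $\Delta_i$ on $B$, and by $\mathbb E\Delta_{il}-d^{2/3}$ outside $B$. With Proposition 4, we obtain
$$\Phi(z)\ge\sum_{i\in B}\Delta_is_i+\bar\Phi(z')-11d^{3/4}\|z\|\ge\sum_{i\in U}\big((\Delta_i\wedge\Gamma)-11d^{3/4}\big)s_i.$$

Let $h=\Gamma\wedge\gamma d$, which is of order $d$ by (14). We have $\Delta_i\wedge\Gamma\ge h-(\gamma d-\Delta_i)_+$, and feasible points have $s_i\le1$. Thus whp every solution satisfies
$$0\ge\Phi(z)\ge\tfrac12h\|z\|-Z.$$
By Proposition 6, $Z=o_P(\nu)$, and $Z=0$ whp if $\nu\to0$. This proves (∗).

### C. Few labels

Let $S<\sigma_0N$. Now $\Gamma$ may be smaller than the error terms above. We use expansion inside the clusters to compare $z$ with an array that is constant on each $U_k$.

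*Edges leaving $U_k$.* For $i\in U_k$, let $r_i=E(i,V\setminus U_k)$. By (14), $\mathbb Er_i\le KSp\le K\sigma_0d$. The second bound in (4) and the choice of $\sigma_0$ give, for large $d$,
$$\mathrm P\{r_i\ge\gamma d/20\}\le e^{-d},\qquad\mathbb E\big[r_i\mathbf 1\{r_i>\gamma d/10\}\big]\le KSp\,e^{-d}.\tag{15}$$
The second inequality uses $\mathbb E[r_i\mathbf 1\{r_i>y\}]\le\mathbb Er_i\cdot\mathrm P\{r_i>y-1\}$, which follows by conditioning on each edge in turn. Note that $Ne^{-d}=o(\nu)$.

Let $T$ be the set of $i\in U$ with $E(i,U_{c_i})<0.9\gamma d$. Since $E(i,U_{c_i})\ge\Delta_i-r_i$, Proposition 6 and (15) give $\mathbb E|T|=o(\nu)$.

*An expanding core.* Whp every $W\subseteq U_k$ with $|W|\le\frac34u_k$ satisfies
$$E(W,U_k\setminus W)\ge\tfrac12\gamma d|W|-\gamma d|T|.\tag{16}$$
For $|W|\le\gamma N/4$, this holds because the left side is at least $0.9\gamma d(|W|-|T|)-2E(W)$, while Proposition 5 gives $2E(W)\le0.4\gamma d|W|$ for large $d$. For larger $W$, the left side has mean at least $\delta d|W|/4\ge\gamma d|W|$. By (4), the probability that (16) fails for some such $W$ is at most $2^Ne^{-\gamma^2Nd/32}\to0$.

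We now apply the standard pruning argument for expanders. Let $B_k\subseteq U_k$ be a largest set, possibly empty, with
$$|B_k|\le\tfrac34u_k\quad\text{and}\quad E(B_k,U_k\setminus B_k)\le\tfrac14\gamma d|B_k|.$$
Ties are broken by a fixed rule. By (16), whp $|B_k|\le4|T|\le u_k/4$. Put $H_k=U_k\setminus B_k$. Then
$$E(W,H_k\setminus W)\ge\tfrac14\gamma d|W|\quad\text{for all }W\subseteq H_k\text{ with }|W|\le|H_k|/2,\tag{17}$$
since otherwise $B_k\cup W$ would contradict the maximality of $B_k$. Write $B=\bigcup_kB_k$ and $H=\bigcup_kH_k$.

Let $Z'$ be the sum of $r_i$ over the nodes $i\in U$ that lie in $B$ or have $r_i>\gamma d/10$. The set $B$ depends only on edges inside the sets $U_k$, so it is independent of the $r_i$. By (15) and Markov's inequality, applied conditionally on $B$ for the nodes of $B$,
$$|B|=o_P(\nu),\qquad Z'=o_P(Sp\,\nu).\tag{18}$$
If $\nu\to0$, then whp $B=\emptyset$ and no $r_i$ exceeds $\gamma d/10$, so $Z'=0$.

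*Arrays constant on each $U_k$.* Let $\mu$ be admissible with identical rows on each $U_k$. Then $\psi_{ij}(\mu)$ vanishes inside each $U_k$. On each block $U_k\times M_l$, and on each block $U_k\times U_l$ with $k\ne l$, it is a constant of absolute value at most $2\|\mu\|/(\delta N)$.

By (14), the edge count of each such block has variance at most $NSp$. Since $NSp\to\infty$, the count deviates from its mean by $o_P(NSp)$. Proposition 4 and (14) show that whp, simultaneously for all such $\mu$,
$$\Phi(\mu)\ge\bar\Phi(\mu)-o_P(Sp)\|\mu\|\ge\tfrac12\Gamma\|\mu\|.\tag{19}$$

*Comparison.* Let $z$ come from a solution. For all $i\in U_k$, let $\mu_{il}$ be one fixed median of $(z_{jl})_{j\in H_k}$, and let $\mu$ vanish on $M$. Put $\rho_i=\sum_l|z_{il}-\mu_{il}|\le K$.

Apply (5) and (17) on $H_k$ to the level sets of $z_{\cdot l}$ above and below the median. By (13), the edges inside the sets $U_k$ then contribute at least $\frac18\gamma d\sum_{i\in H}\rho_i$ to $\Phi(z)$. On every other edge, $|\psi_{ij}(z)-\psi_{ij}(\mu)|\le\rho_i+\rho_j$. Using (19),
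$$0\ge\Phi(z)\ge\Phi(\mu)+\frac{\gamma d}8\sum_{i\in H}\rho_i-\sum_{i\in U}r_i\rho_i\ge\frac\Gamma2\|\mu\|+\frac{\gamma d}{40}\sum_{i\in H}\rho_i-KZ'.$$
Both $\Gamma$ and $d$ are at least a constant multiple of $Sp$. Hence (18) gives, uniformly over all solutions,
$$\|z\|\le\|\mu\|+\sum_{i\in H}\rho_i+|B|=o_P(\nu).$$
If $\nu\to0$, all three terms vanish whp. This proves (∗), and with it Theorem 3(a) and (b).

### D. Necessity

Suppose that $S(p-q)\le(1-\varepsilon)\Lambda q$. Assign all unlabeled nodes to a largest cluster $C_l$. This changes $F$ by
$$\sum_{k\ne l}\big(E(U_k,M_k)-E(U_k,M_l)\big)-\sum_{k<k'}E(U_k,U_{k'}).$$
The mean of the change is
$$(|U|-u_l)\big(S(p-q)-\Lambda q\big)\le-\varepsilon\delta^2N^2q.$$
Since $\Lambda\le|U|$, we have $Sp\le(S+\Lambda)q\le Nq$. So the variance is $O(N^2q)$, and $N^2q\ge d\to\infty$. By Chebyshev's inequality, the change is negative whp.

Suppose instead that $J\le(1-\varepsilon)\log N$, with the minimum attained at $(k,l)$. Apply Proposition 3 with $O=C_l$. Reassigning the resulting set $W$ to cluster $l$ changes $F$ by $E(W,C_k\setminus W)-E(W,C_l)\le0$.

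Both competitors are $\{0,1\}$-valued, which proves Theorem 3(c). ∎

**Remark.** The exactness guarantees also hold in the semirandom model of [21], where an adversary adds edges inside clusters and deletes edges between them. Such changes cannot decrease $g(W)$. They cannot decrease $F(X)-F(X^*)$ either, since each edge contributes between $0$ and $1$ to $F(X)$.

## VI. Numerical Examples

The following values are computed from the formulas above and are not simulations.

The experiment in [1] uses two clusters of 50 nodes. There (1) reads $Sp/q\ge2500\beta$, while the threshold (8) is $Sp/q=50$.

Next take two clusters of size $n$ with one label each, and let $p\to0$ with $np\ge2\log N$. Condition (1) asks for $p/q\ge\beta n^2$. By Corollary 2, the transition occurs at $p/q=n$. At exactly that value, the probability of exactness tends to $\frac14+\frac1{2\pi}\arcsin\frac12=\frac13$.

Finally, take three clusters of size $n$ with $np=5\log N$ and $nq=\log N$. Since $(\sqrt5-\sqrt2)^2<1$, separate minimization is whp not exact for any fixed labeled fraction below one. Since $(\sqrt5-1)^2>1$, joint minimization is exact whp for every fixed labeled fraction in $(3/11,1)$, by (12). Below $3/11$ it is whp not exact.
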